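# Hyperspectral Super-Resolution under Unknown Random Misregistration: Dimension, Rigidity, and Recoverability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing guarantee for super-resolving a hyperspectral image (HSI) in unregistered fusion assumes that the low-resolution sensor is invertible. This paper proves invertibility for a sensor that applies a Gaussian blur and then records every pixel at an *unknown*, randomly displaced position. The image is noiseless, stationary and ergodic, and covers the plane. The displacements are bounded, centered, independent of the scene, and of finite differential entropy rate. The scene must contain three layers of point targets with random amplitudes, which may be arbitrarily faint and sparse.

Suppose that three channels separating these layers have joint rate–distortion dimension below one per pixel, and that every other channel separately has dimension below one. Then the HSI alone almost surely determines the continuous scene, all pixel positions, and the blur width. The distributions involved need not be known. Counterexamples show that the joint threshold cannot be raised, that two channels do not suffice, and that the conclusion fails on an undisplaced grid.

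**Index Terms:** Unregistered image fusion, super-resolution, sampling at unknown locations, rate–distortion dimension, recoverability.

## I. Introduction

Hyperspectral–multispectral fusion (HMF) combines a spatially coarse HSI with a spectrally coarse multispectral image (MSI) to form a super-resolution image (SRI). For co-registered pairs, low-rank tensor models give exact recovery guarantees [1], [2]. Real pairs are rarely co-registered. In two-camera acquisitions, residual displacements can exceed a low-resolution pixel even after a homography has been fitted [3].

Song, Shrestha and Fu [4] recently initiated a recoverability theory for unregistered HMF. They separate multispectral super-resolution (MSR) from hyperspectral super-resolution (HSR). HSR is the harder task, because outside the overlap no high-resolution measurement is available. Their HSR theorem postulates that a low-resolution patch is a bijective function of a latent code. They contrast this with the classical blur-and-downsample model, which they regard as lossy, and they name invertibility as a limitation of their analysis.

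This paper asks when the classical sensor is invertible if one does not even know where its pixels lie.

**Challenges.** Three difficulties arise.

(i) *Aliasing.* On a regular grid, a texture with very few degrees of freedom can be invisible.

(ii) *Unknown positions.* Non-rigid misregistration adds two unknowns per pixel, so enlarging the image does not average it out.

(iii) *Warp ambiguity.* A warped image, sampled at correspondingly warped positions, gives the same data. Counting unknowns does not exclude this.

**Contributions.** All results concern the model summarized in the abstract and specified in Assumptions 1–4.

- *Exact blind recovery.* Below the dimension threshold, the HSI determines the scene, every pixel position, and the blur width (Theorem 1). Consequently, a sliding-window super-resolver of any prescribed accuracy exists and tolerates small noise (Theorem 2). Bijectivity, low rank, and overlap with an MSI are not assumed.

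- *Exact registration.* An MSI with known blur and spectral response, whose bands separate the three target layers, is then registered pixel by pixel at generic positions. This solves MSR for any number of materials (Theorem 3).

- *Matching limits.* With three channels, the condition is $d+2<3$: the scene dimension plus two position coordinates must be less than the number of measurements per pixel. We construct unrecoverable scenes with $d\le 1+\delta$, for any $\delta>0$, that would be recoverable with known positions. We also give counterexamples with two channels and with a regular grid (Theorem 4).

Irregular misregistration therefore helps, even when it is unknown. To our knowledge, this is the first exact recovery theorem at a rate–distortion threshold in which every sample position is a separate unknown. It is a uniqueness result. We give no efficient algorithm or convergence rate, and purely rigid misregistration is not covered.

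**Notation.** For $w\in\mathbb C^2$, write $w\cdot w=w_1^2+w_2^2$ and $g_\sigma(w)=(2\pi\sigma^2)^{-1}e^{-w\cdot w/2\sigma^2}$. The Euclidean norm is $|\cdot|$, and $\nabla$ denotes a Jacobian. Discrete and differential entropies are $H$ and $h$. Stationarity and ergodicity refer to shifts by $\mathbb Z^2$. The constant $C$ may change from line to line.

## II. Background and Problem Statement

### A. Unregistered HMF

Recent unregistered methods estimate a dense flow [5] or match statistics that ignore pixel order [6]. Both are supported by experiments. The guarantee in [4] builds on diversified distribution matching [7]. It identifies a patch super-resolver whose existence follows from the bijectivity postulate, with at most one latent coordinate per HSI pixel for each material. Our aim is to derive existence from a sensor model.

### B. Related Sampling Results

Shapiro and Silverman [8] showed that random sampling can remove aliasing. Sontag [9] showed that finitely many generic evaluations identify a member of a finite-dimensional analytic family. In analog compression, information dimension and rate–distortion dimension [10] govern the number of random linear measurements needed [11]–[14]. These works motivate our counting argument. In all of them, the sampling law or the measurement operator is known.

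At unknown positions, arbitrarily many samples need not determine a scalar bandlimited signal [15]. Uniqueness is known when the positions follow certain parametric warps [15] or involve finitely many offsets [16]. Moreover, a non-affine warp can preserve bandlimitedness [17], so smoothness alone does not resolve challenge (iii).

### C. Problem Statement of This Work

The scene $S$ is a random $\mathbb R^K$-valued signed measure on $\mathbb R^2$, with lengths measured in HSI pixels. Its $K$ channels may be raw bands or, after unmixing, abundance maps. The HSI is

$$
Y_m=F(t_m),\qquad F=g_\sigma*S,\qquad t_m=m+\xi_m,\qquad m\in\mathbb Z^2 .
$$

Only $Y$ is observed. The SRI at resolution $\tau>0$ is $X=g_\tau*S$. A *model* consists of a width $\sigma>0$ and a law for $(S,\xi)$.

**Assumption 1 (Stationary Scene).** The pair $(S,\xi)$ is stationary and ergodic. The total variation of $S$ on unit squares is bounded by a deterministic constant.

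It follows that each derivative of $F$ is bounded on $\mathbb R^2$ by a deterministic constant. Also, $F$ extends to an entire map with

$$
|F(x+iy)|\le Ce^{|y|^2/2\sigma^2}. \tag{1}
$$

**Assumption 2 (Random Misregistration).** The field $\xi$ is independent of $S$, and $\mathbb E\xi_0=0$. For some finite $\rho$ and $\kappa$, we have $|\xi_m|\le\rho$ and $h(\xi_\Lambda)\ge-\kappa|\Lambda|$ for every finite $\Lambda\subset\mathbb Z^2$.

Bounded, centered i.i.d. displacements with a bounded density qualify. So does their smoothing by any nonzero finite scalar filter. The radius $\rho$ may be tiny, or large enough to scramble neighboring pixels. Centering fixes the origin.

**Assumption 3 (Point Targets).** We have $K\ge3$ and

$$
S=S^0+\sum_{r=1}^3 c_r\sum_{p\in\Pi_r}a_{r,p}\,\delta_p ,
$$

where $S^0$ and each of the three layers obey the mass bound of Assumption 1. In addition:

- The signatures $c_r\in\mathbb R^K$ are deterministic, and the top $3\times3$ block of $[c_1\ c_2\ c_3]$ is invertible.
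- Each $\Pi_r$ is locally finite and meets every disc of some fixed radius $L$.
- Given $(S^0,\Pi_1,\Pi_2,\Pi_3)$, the amplitudes $a_{r,p}$ are independent, with uniformly bounded densities.

This describes sub-pixel objects of three materials, with random sizes, on a background $S^0$. The amplitudes may be as small, and $L$ as large, as desired. Some such condition is needed, since a constant scene reveals nothing about positions.

**Definition 1 (Dimension per Pixel).** For a random field $G$, let

$$
\mathcal R_G(\varepsilon)=\liminf_{N\to\infty}N^{-2}\inf_{\widehat G}H(\widehat G),
\qquad
d(G)=\liminf_{\varepsilon\to0}\frac{\mathcal R_G(\varepsilon)}{\log(1/\varepsilon)} .
$$

The infimum is over countably valued reconstructions $\widehat G$, computed from $G$, with $\mathbb E\int_{[0,N]^2}|G-\widehat G|\le\varepsilon N^2$.

This is an operational form of the lower rate–distortion dimension. Suppose that $S$ is generated locally from finite labels and $d$ bounded real parameters per pixel, and is Lipschitz in those parameters when tested against bounded Lipschitz functions. Quantizing the parameters to precision of order $\varepsilon$ gives $d(F)\le d$. In particular, a finite-label land-cover map on an arbitrarily fine sub-pixel grid has dimension zero.

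**Assumption 4 (Dimension).** We have $d(F_1,F_2,F_3)<1$, and $d(F_k)<1$ for each $k>3$.

For $k>3$, this is the analogue of the latent budget in [4]. The first three channels share one unit because they must also supply the positions.

## III. HSR with Unknown Pixel Positions

### A. HSR Recoverability

**Theorem 1 (HSR Recoverability).** There is a single map $\Psi$ such that, for every model satisfying Assumptions 1–4,

$$
\Psi(Y)=(S,\xi,\sigma)\quad\text{almost surely.}
$$

Under each such model, $\Psi$ agrees almost surely with a Borel map. In particular, $Y$ determines the SRI at every resolution.

All proofs not given in the text are in the supplementary material. The idea is to view three channels as a parametrized surface in $\mathbb R^3$. Two explanations of the same HSI give two surfaces that meet at every sample. We show that the surfaces share an open piece, and then that their parametrizations agree.

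### B. From Shared Samples to a Shared Surface

**Lemma 1 (Contact).** Let $U,V:\mathbb R^2\to\mathbb R^3$ be random real-analytic maps whose derivatives of each positive order have deterministic bounds. Let $t_m=m+\xi_m$ and $t'_m=m+\xi'_m$, with $|\xi_m|,|\xi'_m|\le\rho$. Suppose that:

- $(\nabla U,\nabla V,\xi,\xi')$ is stationary;
- $\xi$ is independent of $U$ and satisfies the entropy bound in Assumption 2;
- almost surely, $U(t_m)=V(t'_m)$ and $\operatorname{rank}\nabla V(t'_m)=2$ for all $m$.

Say there is *contact at $m$* if $U=V\circ\psi$ near $t_m$ for an analytic $\psi$ with $\psi(t_m)=t'_m$. Then

$$
\mathbb P(\text{contact at }0)\ge1-d(V).
$$

Without contact, the two maps confine $t_m$ to a curve. A description of $V$ must then carry one real number of information about the displacement at that pixel.

**Corollary 1 (Known Positions).** Let $G,G'$ be scalar analytic fields with the same derivative bounds, and let $(G,G',\xi)$ be stationary and ergodic. Suppose that Assumption 2 holds with $G$ in place of $S$, and that $d(G')<1$. If $G(t_m)=G'(t_m)$ for all $m$, then $G=G'$ almost surely.

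*Proof.* Apply Lemma 1 to $U(x)=(x,G(x))$ and $V(x)=(x,G'(x))$, with $\xi'=\xi$. Contact forces $G=G'$ on an open set, hence everywhere. This invariant event has positive probability, so it has probability one. ∎

### C. Removing the Warp

**Lemma 2 (Nondegeneracy).** Let Assumption 3 hold. Let $A$ be a $3\times K$ matrix with $A[c_1\ c_2\ c_3]$ invertible, and let $V=A(g_\sigma*S)$ for any $\sigma>0$. Almost surely:

(i) $\nabla V$ has rank two at almost every point of $\mathbb R^2$.

(ii) For $\mathbb K=\mathbb R$ and for $\mathbb K=\mathbb C$, almost every $w_0\in\mathbb K^2$ is the only solution in $\mathbb K^2$ of $V(w)=V(w_0)$.

(iii) For all sufficiently large $w=x+iy$ with $|y|\ge|x|/2$,

$$
\log|V(w)|\ge |y|^2/2\sigma^2-C(1+|y|).
$$

This lemma is the only place where Assumption 3 is used. The next lemma is deterministic.

**Lemma 3 (Rigidity).** Let $U,V:\mathbb C^2\to\mathbb C^3$ be entire, with $|U(z)|\le e^{C(1+|z|^2)}$. Suppose that $V$ satisfies (ii) for $\mathbb K=\mathbb C$, and (iii). If $U=V\circ\psi$ for a biholomorphism $\psi$ between two domains in $\mathbb C^2$, then $\psi$ is affine.

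Thus a non-affine analytic warp of such a blurred scene is never itself a Gaussian blur of a scene with bounded local mass.

### D. Robust Patchwise Recoverability

**Theorem 2 (Sliding-Window Super-Resolver).** Fix a model satisfying Assumptions 1–4, and fix $\tau,\varepsilon>0$. There are an integer $B$ and a Lipschitz map $f$ with the following property. For every $m$ and every random perturbation $N$ of the patch $Y[m]=(Y_{m+j})_{|j|_\infty\le B}$,

$$
\mathbb E\sup_{x\in[0,1]^2}\big|f(Y[m]+N)(x)-X(m+x)\big|\le\varepsilon+\operatorname{Lip}(f)\,\mathbb E|N| .
$$

*Proof.* By Theorem 1, the restriction of $X$ to $[0,1]^2$ is almost surely a bounded Borel function of $Y$, with values in a separable Banach space. Lipschitz functions of finitely many coordinates are dense in the corresponding $L^1$ space. Choose one within $\varepsilon$, and use stationarity and the triangle inequality. ∎

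The map $f$ plays the role of the patch map postulated in [4], and it receives no position information. We have no bounds on $B$ or $\operatorname{Lip}(f)$.

## IV. MSR via Pixelwise Registration

Let the MSI consist of finitely or countably many pixels $Y^{(\mathrm M)}_n=PX(s_n)$. The spectral response $P$ and the resolution $\tau$ are known, and the positions $s_n$ are unknown.

**Theorem 3 (MSR Recoverability).** Suppose that Assumptions 1–4 hold and that $P[c_1\ c_2\ c_3]$ has rank three. Suppose also that each $s_n$ has a density and is independent of $S$. Then the two images almost surely determine every position $s_n$ and every spectrum $X(s_n)$.

*Proof.* Theorem 1 gives $X$. Apply Lemma 2(ii) with width $\tau$ and three suitable rows of $P$. Almost surely, $s_n$ is the unique real solution of $PX(s)=Y^{(\mathrm M)}_n$. ∎

The positions $s_n$ may be dependent. For example, they may form a rotated grid with a random offset.

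## V. Limits of Recoverability

**Theorem 4 (Limits).** For every $\delta\in(0,1/2)$, there are models of each of the following kinds in which $S$ is not almost surely a measurable function of $Y$, even when the model is known.

(a) *Regular grid.* Assumptions 1, 3 and 4 hold, but $\xi\equiv0$.

(b) *Dimension above the threshold.* Here $K=3$, Assumptions 1–3 hold, $d(F)\le1+\delta$, and each channel has dimension at most $1/3+\delta$. In this model, $S$ is determined by $(Y,\xi)$.

(c) *Two channels.* Here $K=2$, Assumptions 1–2 hold, each channel has its own independent layer of point targets, and $d(F)\le\delta$.

**Remark 1.** Consider three channels whose dimension budgets are equal and add up. With known positions, any budget below $1$ per channel suffices by Corollary 1. With unknown positions, Theorems 1 and 4(b) place the worst-case threshold at $1/3$. The total difference is two, the number of position coordinates.

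## VI. Conclusion

Under Assumptions 1–4, Gaussian blur followed by sampling at unknown random positions loses no information. For three channels, the dimension threshold is the best possible. In this setting, the invertibility postulated in unregistered fusion is a consequence of the sensor model.

The analysis is limited to Gaussian blur, and exact recovery requires a noiseless image of infinite extent. Quantitative stability and efficient decoding remain open. So does the question of how more than three channels can share the cost of finding the positions.

---

# Supplementary Materials

## Appendix A. Proof of Lemma 1

Let $\theta=\mathbb P(\text{contact at }0)$ and fix $\delta\in(0,1/2)$. Constants may depend on $\delta$ and on the joint law, but not on $\varepsilon$, $N$ or $m$.

*Step 1) Without contact, the positions solve three independent equations.* Choose a coordinate projection $\pi:\mathbb R^3\to\mathbb R^2$ such that $J=\det\nabla(\pi V)$ is nonzero at $t'_m$. Let $\ell$ be the remaining coordinate. Using the local inverse at $t'_m$, define near $t_m$

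$$
\psi=(\pi V)^{-1}\circ\pi U,\qquad \Delta=U_\ell-V_\ell\circ\psi .
$$

Then $\Delta$ is analytic and $\Delta(t_m)=0$. Without contact, this zero has finite order. Hence some multi-index $\alpha$ satisfies

$$
\partial^\alpha\Delta(t_m)=0,\qquad\nabla\partial^\alpha\Delta(t_m)\ne0 .
$$

Since $\nabla\psi=(\nabla\pi V)^{-1}\nabla\pi U$, repeated differentiation gives

$$
J(\psi(t))^{2|\alpha|}\,\partial^\alpha\Delta(t)=\Phi_3(t,\psi(t)).
$$

Here $\Phi_3(t,t')$ is a polynomial, depending only on $(\pi,\alpha)$, in $U(t)-V(t')$ and the positive-order derivatives of $U$ at $t$ and $V$ at $t'$. Put

$$
\Phi(t,t')=\big(\pi U(t)-\pi V(t'),\ \Phi_3(t,t')\big)\in\mathbb R^3 .
$$

The first two components have rank two and cut out the graph of $\psi$. Along that graph, the third has nonzero gradient at $t_m$. So $\Phi(t_m,t'_m)=0$, and $\nabla\Phi$ has rank three there.

There are countably many pairs $(\pi,\alpha)$. We can therefore choose a finite list of them and a constant $c>0$ such that $\mathbb P(E_m)\ge1-\theta-\delta$. Here $E_m$ is the event that some listed $\Phi$ vanishes at $(t_m,t'_m)$ and its Jacobian there has third singular value $s_3\ge c$. By stationarity, one choice serves all $m$. Choose $r$ so that the list involves derivatives of order at most $r-2$.

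*Step 2) A reconstruction of $V$ also gives its derivatives.* Let $\widehat V$ be as in Definition 1. Let $\Lambda$ consist of those $m$ whose disc of radius $\rho+2$ lies in $[0,N]^2$. Let $e_m$ be the integral of $|V-\widehat V|$ over that disc. Bounded overlap and Markov's inequality give

$$
\sum_{m\in\Lambda}\mathbb P(e_m>\varepsilon^{1-\delta})\le C\varepsilon^\delta N^2. \tag{2}
$$

Fix an integer $n\ge(r+2)/\delta$. Take a smooth kernel supported in the unit disc, with integral one and vanishing moments of orders $1,\dots,n-1$. Let $\widetilde V$ be the convolution of $\widehat V$ with this kernel at scale $u=\varepsilon^{\delta/(r+2)}$.

Let $D_m$ be the disc of radius $\rho+1$ about $m$. If $e_m\le\varepsilon^{1-\delta}$, Taylor's theorem gives

$$
\|\widetilde V-V\|_{C^r(D_m)}\le C(u^{-r-2}e_m+u^n)\le C\varepsilon^{1-2\delta}=:\gamma. \tag{3}
$$

From now on, $\varepsilon$ is small enough that $\gamma$ is small.

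*Step 3) The reconstruction confines $t_m$ to a small set.* For a listed $\Phi$, define $\widetilde\Phi$ by replacing $V$ with $\widetilde V$. The difference $U(t)-V(t')$ is uniformly bounded on $D_m\times D_m$, because it vanishes at one point. Thus (3) implies, on $D_m\times D_m$,

$$
\|\widetilde\Phi-\Phi\|_{C^2}\le C_0\gamma,\qquad\|\widetilde\Phi\|_{C^2}\le C_0 .
$$

Define

$$
W=\{(t,t'):\ |t-m|,|t'-m|\le\rho,\ \ |\widetilde\Phi|\le C_0\gamma,\ \ s_3(\nabla\widetilde\Phi)\ge c/2\}.
$$

When (3) holds, cover $W$ by a bounded number of balls centered in $W$, on each of which $\nabla\widetilde\Phi$ varies by at most $c/4$. In one such ball, let $e$ be a unit null vector of the Jacobian at the center.

The map $z\mapsto(\widetilde\Phi(z),\tfrac c2\,e\cdot z)$ has derivative within $c/4$ of a fixed matrix whose least singular value is at least $c/2$. It therefore multiplies distances in the ball by at least $c/4$. It sends the points of $W$ in the ball into a box with three sides of length $O(\gamma)$ and one bounded side.

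Consequently, $W$ is covered by $C/\gamma$ sets of diameter $C\gamma$. Its projection to the $t$-plane has area at most $C\gamma$.

Let $T_m$ be the union of these projections over the list. Under (3), its area is at most $C_1\gamma$. Replace $T_m$ by the empty set whenever its area exceeds $C_1\gamma$. Then $T_m$ is a function of $(U,\widehat V)$, and it contains $t_m$ whenever $E_m$ and (3) hold. With $p_m=\mathbb P(t_m\in T_m)$, (2) gives

$$
\sum_{m\in\Lambda}p_m\ge(1-\theta-\delta)|\Lambda|-C\varepsilon^\delta N^2 .
$$

*Step 4) Entropy count.* Conditioning on whether $t_m\in T_m$ yields

$$
h(\xi_m\mid U,\widehat V)\le\log2+p_m\log(C_1\gamma)+(1-p_m)\log(4\rho^2)\le C-p_m\log(1/\gamma).
$$

Since $\xi$ is independent of $U$,

$$
H(\widehat V)\ge I(\xi_\Lambda;\widehat V\mid U)\ge-\kappa|\Lambda|-\sum_{m\in\Lambda}h(\xi_m\mid U,\widehat V).
$$

As $|\Lambda|/N^2\to1$, we obtain

$$
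\mathcal R_V(\varepsilon)\ge(1-\theta-\delta-C\varepsilon^\delta)\log(1/\gamma)-C .
$$

Hence $d(V)\ge(1-\theta-\delta)(1-2\delta)$. Let $\delta\to0$. ∎

## Appendix B. Proof of Lemma 2

The conclusions are unaffected by an invertible linear map of the three channels. Writing $g=g_\sigma$, we may thus assume

$$
V_r(w)=V_r^0(w)+\sum_{p\in\Pi_r}a_{r,p}\,g(w-p).
$$

Condition throughout on $(S^0,\Pi_1,\Pi_2,\Pi_3)$.

*Step 1) Rank.* Choose distinct $p\in\Pi_1$ and $p'\in\Pi_2$, and a real point $x$ off the line through them. The determinant $\det\nabla(V_1,V_2)(x)$ is a polynomial in $a_{1,p}$ and $a_{2,p'}$. The coefficient of their product is $\det(\nabla g(x-p),\nabla g(x-p'))\ne0$.

So the determinant is almost surely a nonzero analytic function. Its zero set is null in both $\mathbb R^2$ and $\mathbb C^2$. This proves (i).

*Step 2) Injectivity.* Condition also on the first two layers, and consider $f=(V_1,V_2):\mathbb K^2\to\mathbb K^2$. Its critical values form a null set by Sard's theorem. Preimages of null sets are null, because $f$ is a local diffeomorphism off a null set. Hence, for almost every $w_0$, the fiber of $f$ through $w_0$ is countable.

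Take non-collinear $p_0,p_1,p_2\in\Pi_3$. If $g(w_0+v-p_j)=g(w_0-p_j)$ for $j=0,1,2$, then

$$
2v\cdot(w_0-p_j)+v\cdot v\in4\pi i\sigma^2\mathbb Z,\qquad j=0,1,2 .
$$

Taking differences confines $v$ to a countable set. For each nonzero $v$ in that set, the condition for $j=0$ confines $w_0$ to a null set.

Thus, for almost every $w_0$ and every other point $w$ of its fiber, $V_3(w)-V_3(w_0)$ is a nonconstant affine function of some $a_{3,p_j}$. It is almost surely nonzero. A countable union and Fubini's theorem prove (ii).

*Step 3) Growth.* Tile $\mathbb C^2$ by unit cubes. Let $Q$ be a cube with center $x_0+iy_0$, and let $Q^+$ be its 1-neighborhood. Set

$$
\Gamma=e^{|y_0|^2/2\sigma^2},\qquad\beta=e^{C_2(1+|y_0|)} .
$$

By (1) and Cauchy's estimates, $C_2$ can be chosen independently of $Q$ so that, on $Q^+$,

$$
\|\nabla V\|\le\Gamma\beta,\qquad |g(w-p)|\ge\Gamma/\beta\quad\text{whenever }|p-x_0|\le11L .
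$$

For each $r$, choose $p_0,p_1,p_2\in\Pi_r$ within distance $L$ of $x_0$, $x_0+(10L,0)$ and $x_0+(0,10L)$, respectively. At $w=x+iy$, the argument of $g(w-p_j)/g(w-p_0)$ is $\phi_j=(p_j-p_0)\cdot y/\sigma^2$. Put

$$
\omega_r(y)=\max(|\sin\phi_1|,|\sin\phi_2|).
$$

The linear map $y\mapsto(\phi_1,\phi_2)$ and its inverse are bounded uniformly in $Q$. Since $|y|^{-3/2}$ is locally integrable in the plane, $\int_{Q^+}\omega_r^{-3/2}\le C$.

Fix $w\in Q^+$ and $\eta\in(0,1)$. Conditioning on all but one amplitude, or all but two, gives

$$
\mathbb P\big(|V_r(w)|\le\eta\Gamma/\beta\big)\le C\min(\eta,\ \eta^2/\omega_r)\le C\eta^{3/2}\omega_r^{-1/2}.
$$

The three channels are conditionally independent, and $\prod_r\omega_r^{-1/2}\le\sum_r\omega_r^{-3/2}$. Therefore

$$
\mathbb E\operatorname{vol}\{w\in Q^+:|V(w)|\le\eta\Gamma/\beta\}\le C\eta^{9/2}.
$$

If $|V|\le\eta\Gamma/(2\beta)$ somewhere in $Q$, this set contains a four-dimensional ball of radius $\eta/(2\beta^2)$. By Markov's inequality, that event has probability at most $C\eta^{1/2}\beta^8$.

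Take $\eta=\beta^{-18}$, so that the probability is at most $C/\beta$. Only polynomially many cubes with $|y_0|\le n$ meet the cone $|y|\ge|x|/2$. The probabilities are therefore summable over the cubes meeting the cone. By the Borel–Cantelli lemma, $|V|\ge\Gamma\beta^{-19}/2$ on all but finitely many of them. This proves (iii). ∎

## Appendix C. Proof of Lemma 3

### A. Preliminaries

We use the following classical facts [18], [19].

- *Maximum principle.* A holomorphic function whose modulus attains its maximum on an irreducible analytic set is constant there. Compact analytic subsets of $\mathbb C^n$ are finite.
- *Remmert's open mapping theorem.* A holomorphic map with discrete fibers, from a pure $n$-dimensional analytic set to $\mathbb C^n$, is open.
- *Analytic graph theorem.* A continuous map between complex manifolds whose graph is analytic is holomorphic.
- *Radó's theorem.* A continuous function on $\mathbb C^n$ that is holomorphic off its zero set is entire.

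### B. Proof of the Lemma

Let $Z=\{(z,w)\in\mathbb C^2\times\mathbb C^2:U(z)=V(w)\}$.

*Step 1) A quadratic inequality.* We claim that, on $Z$,

$$
\operatorname{Re}(w\cdot w)\ge\tfrac35|w|^2-C(1+|z|^2). \tag{4}
$$

Write $w=x+iy$. If $|y|\le|x|/2$, then $\operatorname{Re}(w\cdot w)=|x|^2-|y|^2\ge\frac35|w|^2$. Otherwise, (iii) and $|V(w)|=|U(z)|$ give $|w|^2\le C(1+|z|^2)$, and (4) follows again.

*Step 2) Discrete fibers.* Fix $z$, and take an irreducible component of $\{w:(z,w)\in Z\}$. By (4), $e^{-w\cdot w}$ tends to zero at infinity on this component. Its modulus thus attains a maximum, so it is a nonzero constant there. By (4) again, the component is compact, and hence a point. In particular, $\dim Z\le2$.

*Step 3) Single-valued continuation.* Let $\Sigma$ be the irreducible component of $Z$ containing the graph of $\psi$. It has pure dimension two.

Let $\Sigma^\circ$ be the set of regular points at which both coordinate projections are local biholomorphisms. The regular part of $\Sigma$ is connected. Neither $dz_1\wedge dz_2$ nor $dw_1\wedge dw_2$ vanishes identically on it, as the graph of $\psi$ shows. So $\Sigma^\circ$ is open and dense.

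Two points of $\Sigma^\circ$ above the same $z$ give local biholomorphisms $\psi_1,\psi_2$ with $V\circ\psi_1=V\circ\psi_2$. By (ii), these agree almost everywhere, and hence everywhere. Thus the projection to $z$ is injective on $\Sigma^\circ$.

By Step 2, this projection is open on $\Sigma$. Suppose that two points of $\Sigma$ had the same image. Disjoint neighborhoods of them would have overlapping open images. The parts of those neighborhoods in $\Sigma^\circ$ have open dense images in these, so they would overlap too. This contradicts injectivity on $\Sigma^\circ$.

Hence the projection is a homeomorphism from $\Sigma$ onto an open set $\Omega\subseteq\mathbb C^2$. By the analytic graph theorem, $\Sigma$ is the graph of a holomorphic extension $\psi:\Omega\to\mathbb C^2$.

*Step 4) The continuation is entire.* Since $\Sigma$ is closed, $|\psi(z)|\to\infty$ as $z$ approaches any point of $\partial\Omega$. For each integer $n\ge1$, define

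$$
\varphi_n=e^{-\psi\cdot\psi/n}\ \text{ on }\Omega,\qquad\varphi_n=0\ \text{ elsewhere}.
$$

By (4), $\varphi_n$ is continuous. By Radó's theorem, it is entire. Since $\varphi_1=\varphi_n^n$ for every $n$, any zero of $\varphi_1$ would have infinite order. But $\varphi_1\not\equiv0$, so it has no zeros. Thus $\Omega=\mathbb C^2$.

*Step 5) The continuation is affine.* By (4), the entire function $\psi\cdot\psi$ has real part at least $-C(1+|z|^2)$. The Borel–Carathéodory inequality, applied on lines through the origin, shows that it is a polynomial of degree at most two. Then (4) gives $|\psi(z)|\le C(1+|z|)$. Liouville's theorem shows that $\psi$ is affine. ∎

## Appendix D. Proof of Theorem 1

*Step 1) Coupling.* Take two models that satisfy Assumptions 1–4 and give the same law of $Y$. Draw $Y$. Then draw $(S,\xi)$ and $(S',\xi')$ independently from their conditional laws given $Y$. This coupling is stationary. We show that

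$$
(S,\xi,\sigma)=(S',\xi',\sigma')\quad\text{almost surely.} \tag{5}
$$

Both marginals are ergodic. Almost every ergodic component of the coupling therefore has the same marginals, and under it the two HSIs still agree. It suffices to prove (5) under such a component.

*Step 2) An affine relation.* Let $U$ and $V$ be the first three channels of $F$ and $F'$. Each $t_m$ has a density and is independent of $S$, and likewise for $t'_m$ and $S'$. By Lemma 2, almost surely and for all $m$:

- $\nabla U(t_m)$ and $\nabla V(t'_m)$ have rank two;
- $t'_m$ is the only real solution of $V(t)=V(t'_m)$.

Since $d(V)<1$, Lemma 1 and ergodicity give contact at some pixel almost surely. The contact map $\psi$ has invertible Jacobian there, because $\nabla U$ has rank two. It extends to a local biholomorphism with $U=V\circ\psi$.

By (1) and Lemmas 2–3, $\psi$ is affine. It is real, and $U=V\circ\psi$ holds everywhere by analytic continuation.

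*Step 3) Positions.* For every $m$, we have $V(\psi(t_m))=U(t_m)=V(t'_m)$. Hence

$$
\psi(m+\xi_m)=m+\xi'_m .
$$

The displacements are bounded, so the linear part of $\psi$ is the identity. Thus $\xi'_m-\xi_m$ does not depend on $m$. By the ergodic theorem, it equals $\mathbb E\xi'_0-\mathbb E\xi_0=0$. Therefore $\xi=\xi'$ and $U=V$.

*Step 4) Blur and scene.* Corollary 1 now gives $F_k=F'_k$ for $k>3$. By (1) and Lemma 2(iii),

$$
\frac1{2\sigma^2}=\lim_{|y|\to\infty}\frac{\log|U(iy)|}{|y|^2}=\frac1{2\sigma'^2}.
$$

The Fourier transform of $g_\sigma$ has no zeros, so convolution with $g_\sigma$ is injective on tempered distributions. Hence $S=S'$, which proves (5).

*Step 5) One decoder for all models.* Apply (5) to two copies of one model. The conditional law of $(S,\xi)$ given $Y$ is then a point mass, so the model has a Borel decoder. Applying (5) to two different models shows that they share this decoder whenever they share the law of $Y$.

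Choose one decoder for each such law. By the ergodic theorem, spatial averages of a fixed countable determining family of test functions recover the law of $Y$ from almost every realization. Let $\Psi$ first recover that law and then apply its decoder. ∎

## Appendix E. Proof of Theorem 4

### A. Part (a)

Let $\phi(x)=g_\sigma(x)\sin(2\pi x_1)$. Completing the square gives

$$
(g_\sigma*\phi)(x)=e^{-\pi^2\sigma^2}g_{\sqrt2\sigma}(x)\sin(\pi x_1),
$$

which vanishes on $\mathbb Z^2$.

Start with a scene satisfying Assumptions 1, 3 and 4. For example, take three i.i.d. target layers on a uniformly chosen coset of $2\mathbb Z^2$, which have total dimension at most $3/4$. Add $\sum_j\epsilon_j\phi(x-j)$ to the first channel, with independent fair signs $\epsilon_j$.

The signs cost one bit per pixel at every precision, so the assumptions persist. The added texture is nonconstant and independent of the original scene, while $Y$ depends only on the original scene. Hence $Y$ does not determine the sum. ∎

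### B. Parts (b) and (c)

*Step 1) Construction.* Let $k(x)=e^{-|x|^2/2\sigma^2}$, which is the blur of a point mass. Let

$$
F^0(x)=(\sin2\pi x_1,\ \sin2\pi x_2,\ \sin2\pi x_1+\sin2\pi x_2),
$$

which is the blur of a multiple of itself. Choose a multiple $M$ of three with $2/M^2\le\delta$, and put $\Pi=M\mathbb Z^2+(\frac12,\frac12)$. For (b), take

$$
F(x)=F^0(x)+\sum_{m\in\mathbb Z^2}a_m\,k(x-m)\,e_{r(m)}+\sum_{p\in\Pi}b_p\,k(x-p)\,e_1 .
$$

Here $e_1,e_2,e_3$ is the standard basis, and $r(m)\in\{1,2,3\}$ is congruent to $m_1$ modulo three.

For (c), keep the first two channels of $F^0$, omit the $a_m$, and add an independent copy of the last sum in the second channel.

Let all amplitudes and all coordinates of the $\xi_m$ be i.i.d., with a smooth even density $q$ supported in $[-\varrho,\varrho]$. Finally, translate the scene by a uniform element of $\{0,\dots,M-1\}^2$. The stated assumptions hold, and quantizing the amplitudes gives the dimension bounds.

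In (b), every channel has dimension below one. Take two conditionally independent copies of the scene given $(Y,\xi)$, and apply Corollary 1 to each channel under each ergodic component. The copies agree, so $(Y,\xi)$ determines $S$.

*Step 2) Other parameters can absorb one amplitude.* Condition on the translation being zero, and single out one amplitude $b=b_p$. Fix a finite $\Lambda\subset\mathbb Z^2$. Condition on all other amplitudes on $\Pi$, and on the $a_m$ with $m\notin\Lambda$.

Let $\eta\in\mathbb R^{K|\Lambda|}$ list $(\xi_m,a_m)$ in case (b), or $\xi_m$ in case (c), for $m\in\Lambda$. Write $Y_\Lambda=T(\eta,b)$.

Let $D$ be block diagonal. In (b), its $m$th block has columns $2\pi(1,0,1)$, $2\pi(0,1,1)$ and $e_{r(m)}$. In (c), each block is $2\pi I$. All these blocks are invertible.

For $\varrho\le1/4$, the entries of $\nabla_\eta T-D$ are dominated in absolute value by a fixed matrix with column sums at most

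$$
\sum_{j\in\mathbb Z^2\setminus\{0\}}e^{-|j|^2/8\sigma^2}+C_\sigma\varrho .
$$

Choose $\sigma$, and then $\varrho$, so small that $D^{-1}(\nabla_\eta T-D)$ is dominated by a fixed matrix with column sums at most $1/2$. By the Neumann series, $(\nabla_\eta T)^{-1}$ is dominated by a fixed matrix with bounded column sums. All bounds here and below are uniform in $\Lambda$ and in the parameter values.

Define $v=(\nabla_\eta T)^{-1}\partial_bT$. Gaussian decay gives $\sum_j\sup|v_j|\le C$. It also gives $\sum_j\|\partial_j\partial_iT\|_1\le C$ for each single parameter $i$, including $b$. From

$$
\partial_jv=(\nabla_\eta T)^{-1}\Big(\partial_j\partial_bT-\sum_iv_i\,\partial_j\partial_iT\Big),
$$

we obtain $|\operatorname{div}v|\le\sum_j\|\partial_jv\|_1\le C$.

*Step 3) The conditional laws overlap.* Let $\mathbf q$ be the product density of $\eta$, and let $\varphi$ be smooth with $|\varphi|\le1$. Since $\partial_b(\varphi\circ T)=v\cdot\nabla_\eta(\varphi\circ T)$, integration by parts gives

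$$
\Big|\frac{d}{db}\,\mathbb E\,\varphi(T(\eta,b))\Big|
\le\int|\operatorname{div}(\mathbf q\,v)|\,d\eta
\le C+\|q'\|_{L^1}\sum_j\sup|v_j|\le C .
$$

Average over the conditioned amplitudes, and let $\Lambda$ increase to $\mathbb Z^2$. The laws of $Y$ given two values $b$ and $b'$ then differ by at most $C|b-b'|$ in total variation.

If $Y$ determined $S$, it would determine $b$. These laws would then be mutually singular for almost every pair $b\ne b'$. This is impossible for nearby values. ∎
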